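\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\KV}{\mathrm{KV}}
\newcommand{\M}{\mathcal{M}}

\title{The Sequential Entropy Bound via One Decoding Step:\\
A Proof Without Prefix Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Magarshak's sequential entropy bound~\cite{magarshak} says that, on text sampled
from a transformer, a new key-value (KV) cache entry carries no more conditional
entropy than the token that produced it. The existing proof reconstructs the
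whole token prefix from the cache by induction, identifies two $\sigma$-algebras,
and applies the data-processing inequality.

We give a one-paragraph proof that uses none of these three steps. It is enough
that the cache determines the \emph{next-token distribution}, and this is seen by
repeating the last decoding step. The proof uses the same generic condition on
the weights as the original and gives the bound as an equality. It also applies
to sliding-window caches from which the prefix cannot be recovered, and it leads
to a necessary and sufficient condition for the theorem to hold.
\end{abstract}

\tableofcontents

\section{Introduction}

A transformer generates text without rereading it. Each token $t_i$ leaves an
entry $\KV_i$ in a cache, consisting of its keys and values at all layers, and
later positions consult only those entries. An entry has many coordinates, so it
is natural to ask how much new information it holds.
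Magarshak~\cite[Theorem~1]{magarshak} showed that, for tokens drawn from the model
and every $i\ge2$,
\begin{equation}
  H(\KV_i\mid \KV_{<i})\;\le\;H(t_i\mid t_{<i})\;=\;H(t_i\mid \KV_{<i}).
  \label{eq:bound}
\end{equation}
His proof invokes one generic condition on the weights: different tokens have
different first-layer keys. The condition is not listed in his statement, but we
list it in ours, because \eqref{eq:bound} can fail without it
(Proposition~\ref{prop:counter}).

\paragraph{The step the bound does not need.}
Most of the proof in~\cite{magarshak} is spent on the identity
$\sigma(\KV_{<i})=\sigma(t_{<i})$, which says that the cache remembers the entire
past. The bound, however, concerns only the next step. Two prefixes with the same
cache do no harm as long as the model makes the same prediction from both.

\paragraph{This paper.}
We prove \eqref{eq:bound} from that weaker property. The results are:
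\begin{enumerate}[leftmargin=2em]
  \item \textbf{A one-step proof} (Theorem~\ref{thm:main}): the three entropies
        in \eqref{eq:bound} are equal. The argument involves only the decoding
        steps at positions $i-1$ and $i$.
  \item \textbf{Caches that forget} (Corollary~\ref{cor:window}): the same proof
        works for sliding windows, where the $\sigma$-algebra identity can be
        false. In particular, it does not use that identity implicitly.
  \item \textbf{The exact hypothesis} (Proposition~\ref{prop:exact}): for
        arbitrary weights, \eqref{eq:bound} holds if and only if the cache
        determines the next-token distribution.
\end{enumerate}

\paragraph{Why one step suffices.}
A cached decoder computes its prediction from two inputs, the older cache entries
and the latest token. The first input is in the cache, and the second can be read
from the latest key.

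\paragraph{Organization.}
Section~\ref{sec:background} defines the model. Section~\ref{sec:bound} proves the
theorem and examines its hypothesis. Section~\ref{sec:related} credits the ideas
we use, and Section~\ref{sec:discussion} compares the two proofs.

\section{Background}
\label{sec:background}

\subsection{Cached Decoding}

Let $\M$ be a causal transformer~\cite{vaswani} with fixed weights, $L$ layers,
finite vocabulary $V$ and embedding map $E$. On receiving the token $t_j$, it sets
$\mathbf{x}^{(1)}_j=E(t_j)$ and computes, for $\ell=1,\dots,L$,
\[
  \mathbf{k}^{(\ell)}_j=W_K^{(\ell)}\mathbf{x}^{(\ell)}_j,\qquad
  \mathbf{v}^{(\ell)}_j=W_V^{(\ell)}\mathbf{x}^{(\ell)}_j,\qquad
  \mathbf{x}^{(\ell+1)}_j=B^{(\ell)}_j\Bigl(\mathbf{x}^{(\ell)}_j;\,
     \bigl(\mathbf{k}^{(\ell)}_m,\mathbf{v}^{(\ell)}_m\bigr)_{m\le j}\Bigr).
\]
Here the heads are stacked, and the deterministic map $B^{(\ell)}_j$ comprises
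attention, the feed-forward block, normalization and residual connections. The
model then appends
$\KV_j=(\mathbf{k}^{(\ell)}_j,\mathbf{v}^{(\ell)}_j)_{\ell=1}^L$ to the cache and
outputs the next-token distribution
$p_{j+1}=\operatorname{softmax}(W_{\rm LM}\mathbf{x}^{(L+1)}_j)$.

The only inputs to this computation are $\KV_{<j}=(\KV_1,\dots,\KV_{j-1})$ and
$t_j$. We call it the $j$-th \emph{decoding step} and abbreviate it as
\begin{equation}
  (\KV_j,\;p_{j+1})=\Phi_j(\KV_{<j},\;t_j).
  \label{eq:step}
\end{equation}

\subsection{Conditional Entropy}

All our random variables take finitely many values, and logarithms are to
base~$2$. A distribution $p$ has entropy $H(p)=-\sum_a p(a)\log p(a)$, which is
unchanged when its outcomes are renamed one-to-one. The conditional entropy
$H(X\mid Y)$ is the expected entropy of the law of $X$ given $Y$. The main proof
needs nothing else from information theory.

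\section{The Sequential Entropy Bound}
\label{sec:bound}

\subsection{Setup and Notation}

Fix an initial distribution $p_1$ on $V$. We write $\mathbf{t}\sim P_\M$ if, for
every $i$, the law of $t_i$ given $t_{<i}=(t_1,\dots,t_{i-1})$ is $p_i$. The cache
$\KV_{<i}$ and the distribution $p_i$ are obtained by running the model on
$t_{<i}$, so both are functions of that prefix.

\begin{definition}[Distinct keys]
The model has \emph{distinct keys} if $a\mapsto W_K^{(1)}E(a)$ is one-to-one on $V$.
\end{definition}

\subsection{The Genericity Lemma}

Having distinct keys is the condition used in~\cite{magarshak}, where it is also
observed to be generic. We include a proof for completeness.

\begin{lemma}[Distinct keys are generic]
\label{lem:generic}
The model has distinct keys for Lebesgue-almost every $(E,W_K^{(1)})$.
\end{lemma}

\begin{proof}
For each of the finitely many pairs $a\ne b$, the first coordinate of
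$W_K^{(1)}(E(a)-E(b))$ is a nonzero polynomial in the weights, so it vanishes only
on a null set.
\end{proof}

\subsection{The Main Bound}

\begin{theorem}[Sequential entropy bound, with equality]
\label{thm:main}
Let $\M$ have distinct keys and let $\mathbf{t}\sim P_\M$. For every $i\ge1$,
\[
  H(\KV_i\mid\KV_{<i})\;=\;H(t_i\mid\KV_{<i})\;=\;H(t_i\mid t_{<i}).
\]
In particular, \eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
Fix a value $c$ of the cache $\KV_{<i}$ that has positive probability. Given $c$,
the entry $\KV_i$ is a function of $t_i$ by \eqref{eq:step}, and this function is
one-to-one because the keys are distinct; this gives the first equality. The
second is trivial for $i=1$. For $i\ge2$, the last first-layer key in $c$
identifies $t_{i-1}$, so $c$ supplies both inputs of $\Phi_{i-1}$ and determines
its output $p_i$. Thus $t_i$ has the same law $p_i$ after every prefix that
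produces $c$, and hence it has that law given $c$. So $H(t_i\mid\KV_{<i})$ and
$H(t_i\mid t_{<i})$ both equal $\mathbb{E}[H(p_i)]$.
\end{proof}

This completes the proof of \cite[Theorem~1]{magarshak}. The rest of the section
describes how far the argument reaches.

\begin{corollary}[Sliding windows]
\label{cor:window}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that in every layer each
position attends only to the latest $w\ge1$ positions, itself included. Let
$S_i=(\KV_m)_{\max(1,i-w)\le m<i}$. Then
\[
  H(\KV_i\mid S_i)=H(t_i\mid S_i)=H(t_i\mid t_{<i}).
\]
\end{corollary}

\begin{proof}
The case $i=1$ is unchanged. For $i\ge2$, the window $S_i$ contains $\KV_{i-1}$
and every cached entry that $\Phi_{i-1}$ or $\Phi_i$ reads. The proof of
Theorem~\ref{thm:main} therefore applies with $c$ a value of $S_i$.
\end{proof}

When $L=1$, the window $S_i$ is a function of the last $w$ tokens alone. Prefixes
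that differ only in earlier tokens then have the same window, so the prefix cannot
be reconstructed from it.

\begin{remark}[Other architectures]
The proof of Theorem~\ref{thm:main} uses only \eqref{eq:step} and the fact that
each entry identifies its token. With positional embeddings, input normalization
or rotary keys, \eqref{eq:step} still holds, and the first-layer key becomes
$R_jW_K^{(1)}u_j(t_j)$, where $R_j$ is invertible and $u_j(a)$ is the input to the
projection for token $a$ at position $j$. If every $u_j$ is one-to-one, this key
identifies $t_j$ whenever the first row of $W_K^{(1)}$ avoids the countably many
hyperplanes $(u_j(a)-u_j(b))^\perp$, $a\ne b$. So the theorem again holds for
almost every $W_K^{(1)}$.
\end{remark}

\begin{remark}[The perplexity bound]
The figure of 3.3--4.3 bits per token in~\cite[Corollary~1]{magarshak} comes from
averaging \eqref{eq:bound} over positions. That average needs neither the theorem
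nor distinct keys. For any weights and any law $\mathcal{D}$ of $t_{\le n}$,
\[
  \sum_{i=1}^nH(\KV_i\mid\KV_{<i})=H(\KV_{\le n})\le H(t_{\le n})
  \le\mathbb{E}_{\mathcal D}\bigl[-\log P_\M(t_{\le n})\bigr]
  =n\log\mathrm{PP}(\M,\mathcal D).
\]
The steps are the chain rule, the fact that applying a function cannot increase
entropy, Gibbs' inequality~\cite[Chapter~2]{cover}, and the definition of
perplexity.
\end{remark}

\subsection{Tightness of the Hypothesis}

The property on which our proof turns is also necessary.

\begin{proposition}[Exact condition]
\label{prop:exact}
Let the weights be arbitrary, let $\mathbf{t}\sim P_\M$, and fix $i\ge2$. The two
relations in \eqref{eq:bound} both hold if and only if $p_i$ is almost surely a
function of $\KV_{<i}$.
\end{proposition}

\begin{proof}
Let $q_i$ be the law of $t_i$ given $\KV_{<i}$. It is a function of $t_{<i}$, so
\[
  H(t_i\mid\KV_{<i})-H(t_i\mid t_{<i})
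  =\mathbb{E}\Bigl[\log\frac{p_i(t_i)}{q_i(t_i)}\Bigr]
  =\mathbb{E}\bigl[D(p_i\,\|\,q_i)\bigr].
\]
The relative entropy $D(p\,\|\,q)$ is nonnegative and vanishes exactly when
$p=q$~\cite[Theorem~2.6.3]{cover}. The equality in \eqref{eq:bound} thus holds if
and only if $p_i=q_i$ almost surely. Since $q_i=\mathbb{E}[p_i\mid\KV_{<i}]$, this
is the stated condition. Finally, the equality in \eqref{eq:bound} implies the
inequality: by \eqref{eq:step}, $\KV_i$ is a function of $t_i$ once $\KV_{<i}$ is
fixed, so $H(\KV_i\mid\KV_{<i})\le H(t_i\mid\KV_{<i})$ for all weights.
\end{proof}

\begin{proposition}[Some hypothesis is needed]
\label{prop:counter}
There is a one-layer transformer with linearly independent token embeddings for
which both relations in \eqref{eq:bound} fail at $i=2$.
\end{proposition}

\begin{proof}
Embed $V=\{1,2,3\}$ as the standard basis of $\mathbb{R}^3$ and let $p_1$ be
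uniform. Take $W_K^{(1)}=(0\;\;0\;\;1)$, no normalization, and zero value and
feed-forward weights. Then $\KV_j$ records only whether $t_j=3$, while the residual
connection gives $\mathbf{x}^{(2)}_j=E(t_j)$. Choose the columns of $W_{\rm LM}$ to
be log-probabilities such that each token is followed by its successor in the cycle
$1\to2\to3\to1$ with probability $1-2\varepsilon$, and by each of the other two
tokens with probability $\varepsilon$.

As $\varepsilon\to0$, the law of $(t_1,t_2)$ tends to one in which $t_2$ is the
successor of $t_1$, so that $H(t_2\mid t_1)=0$. Under this limit law, with
probability $2/3$ the entry $\KV_1$ reveals only that $t_1\in\{1,2\}$. In that case
$t_2$ is uniform on $\{2,3\}$, and these two tokens have different keys. Otherwise
$t_2=1$. Hence $H(\KV_2\mid\KV_1)=H(t_2\mid\KV_1)=2/3$ in the limit. By continuity
of entropy, both relations fail for all small $\varepsilon>0$.
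\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{The sequential bound.}
The theorem and the use of first-layer keys to prove it are due to
Magarshak~\cite{magarshak}. He also notes, in the discussion of his Conjecture~1,
that the $\sigma$-algebra identity makes the bound an equality. What we contribute
to Theorem~\ref{thm:main} is therefore the proof. His is the only earlier proof
that we know of.

\textbf{Recovering tokens from activations.}
Nikolaou et al.~\cite{nikolaou} use real-analyticity to show that hidden states
almost surely determine the prompt, and they recover it one position at a time.
That first-layer cache entries expose their tokens is the basis of attacks by Luo
et al.~\cite{luo} and Yi et al.~\cite{yi}. We use this elementary fact at two
positions.

\textbf{The cache as a state.}
Equation~\eqref{eq:step} is the standard description of cached decoding. It is
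presented as a state-space recursion by Oomerjee et al.~\cite{oomerjee},
Krishnamurthy~\cite{krishnamurthy} and Pakniyat~\cite{pakniyat}, the last of whom
describes the cache as a sufficient statistic for past inputs. The recursion alone
does not give \eqref{eq:bound}, as Proposition~\ref{prop:counter} shows, because
the prediction also depends on the latest token through the residual stream.

\textbf{Predictive sufficiency.}
Computing the entropy of a source by averaging over its states goes back to
Shannon~\cite{shannon}. The principle that a summary of the past predicts as well
as the past exactly when it determines the predictive distribution is also well
known; see Shalizi and Crutchfield~\cite{shalizi}. Theorem~\ref{thm:main} and
Proposition~\ref{prop:exact} apply this principle to the KV cache.

\section{Discussion}
\label{sec:discussion}

\subsection{The Two Proofs}

The proof in~\cite{magarshak} treats $\KV_i$ as a function of the whole prefix
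$t_{\le i}$. To use that description while conditioning on the cache, it must first
turn the cache back into the prefix, which is the purpose of the induction and the
$\sigma$-algebra identity. Equation~\eqref{eq:step} already expresses $\KV_i$ in
terms of the cache, so no such conversion is needed. The two proofs share the
observation about first-layer keys.

Prefix recovery remains useful for text that is \emph{not} drawn from the model, a
case outside the stated theorem. The true next-token law may then depend on the
prefix in any way. With distinct keys it is still a function of the cache, since
every token can be read from its own key. Using this in place of the appeal to
$\Phi_{i-1}$ extends Theorem~\ref{thm:main} to every token distribution.

\subsection{Limitations}

Lemma~\ref{lem:generic} concerns almost all real weights and does not certify a
particular trained or rounded model. For the model of Section~\ref{sec:background},
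one can test the hypothesis by comparing $|V|$ vectors. The theorem also takes no
account of computation. Its rate is approached by entropy-coding the tokens and
rerunning the model, which is the work that a cache exists to avoid. We make no
claim about practical compression ratios.

\subsection{Conclusion}

Given the cache, the next entry is a renaming of the next token, and the last
decoding step supplies that token's distribution. These two facts prove the
sequential entropy bound.

\begin{thebibliography}{99}

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{krishnamurthy}
V.~Krishnamurthy.
LLMs as high-dimensional nonlinear autoregressive models with attention: Training,
alignment and inference. arXiv:2602.00426, 2026.

\bibitem{luo}
Z.~Luo et al.
Shadow in the cache: Unveiling and mitigating privacy risks of KV-cache in LLM
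inference. arXiv:2508.09442, 2025.

\bibitem{magarshak}
G.~Magarshak.
Sequential KV cache compression via probabilistic language tries: Beyond the
per-vector Shannon limit. arXiv:2604.15356, 2026.

\bibitem{nikolaou}
G.~Nikolaou, T.~Mencattini, D.~Crisostomi, A.~Santilli, Y.~Panagakis, and
E.~Rodol\`a.
Language models are injective and hence invertible. arXiv:2510.15511, 2025.

\bibitem{oomerjee}
A.~Oomerjee, Z.~Fountas, H.~Bou-Ammar, and J.~Wang.
Bottlenecked transformers: Periodic KV cache consolidation for generalised
reasoning. arXiv:2505.16950, 2025.

\bibitem{pakniyat}
A.~Pakniyat.
On the multi-index, multi-rate, and multi-phase dynamics of decoder-only language
models: A unified hybrid framework for generative and agentic systems.
arXiv:2610.01478, 2026.

\bibitem{shalizi}
C.~R. Shalizi and J.~P. Crutchfield.
Computational mechanics: Pattern and prediction, structure and simplicity.
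\emph{Journal of Statistical Physics}, 104:817--879, 2001.

\bibitem{shannon}
C.~E. Shannon.
A mathematical theory of communication.
\emph{Bell System Technical Journal}, 27:379--423 and 623--656, 1948.

\bibitem{vaswani}
A.~Vaswani et al.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{yi}
C.~Yi, X.~Cheng, W.~Song, and H.~Wang.
When shuffling fails: Token recovery from obfuscated KV caches.
arXiv:2611.24276, 2026.

\end{thebibliography}

\end{document}
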